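# How small an error can ranks detect in copula multivariate response regression?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multivariate response linear model with Gaussian covariates and errors is considered when every variable is observed through an unknown increasing transformation. The question addressed is how small the eigenvalues of the error covariance matrix can be before its inverse ceases to be estimable. Existing guarantees stop at $n^{-1/2}$ for Kendall's tau and near $n^{-1}$ for normal scores. The actual limit is shown to be $n^{-5/2}$. In fixed dimension and up to logarithmic factors, the minimax rate is $\sigma^2n^{-1/2}+n^{-5/2}$ for an error variance $\sigma^2$, and $\sigma n^{-1/2}+n^{-3/2}$ for a regression coefficient near zero. Ignorance of the margins therefore costs as much as an additional error with standard deviation $1/n$, although a rank locates its latent value only to within $n^{-1/2}$. The rates are attained by a rank-based estimator computable in $O(n\ln n)$ operations. The lower bounds hold for all estimators and contain no logarithm.

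**MSC subject classifications:** Primary 62H12, 62C20; secondary 62H05, 62G30.

**Keywords and phrases:** Gaussian copula, minimax rate, precision matrix, ranks, Sheppard's correction, transformation model.

## 1. Introduction

Let a vector $Y$ of $q$ responses and a vector $X$ of $p$ covariates be recorded on $n$ independent subjects. In a copula regression model, it is assumed that

$$g(Y)^\top=f(X)^\top B^*+\varepsilon^\top,\tag{1.1}$$

where $f$ and $g$ act coordinate by coordinate through unknown strictly increasing functions. Cai and Zhang [2] studied the Gaussian case with one response. Zhao and Genest [18] allowed for several responses and elliptical laws. They estimated the error covariance matrix $\Sigma_{\varepsilon\varepsilon}$ from ranks, and used an estimate of its inverse $\Omega_{\varepsilon\varepsilon}$ to weight a second estimation of $B^*$.

Such weighting is most useful when $\Sigma_{\varepsilon\varepsilon}$ has small eigenvalues. However, a sufficiently small error leaves no trace in the ranks. *How small can the errors be before $\Omega_{\varepsilon\varepsilon}$ can no longer be estimated?*

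The question does not arise when $f$ and $g$ are known, because the relative error of the residual covariance matrix is then of order $n^{-1/2}$ for every $\Sigma_{\varepsilon\varepsilon}$. Nor is it covered by the efficiency theory for ranks [6, 7], in which the correlation matrix is fixed and nonsingular. Singh and Póczos [15, Proposition 15] noted that, for fixed $n$, ranks cannot estimate Gaussian mutual information uniformly as a correlation tends to 1, but their bound does not give a rate in $n$.

Two guarantees are available. The bound (7.14) of [18], based on Kendall's tau, is informative for eigenvalues above $n^{-1/2}$. For Gaussian copulas, Theorem F.1 of [18] was recently sharpened by T. Zhao [17]. He showed that the normal-score correlation matrix is within $\ln\ln(n)/n$ of the latent sample correlation matrix, and that this order is exact. Since a normal score has an error of order $n^{-1/2}$, one might expect $1/n$ to be the limit for any method.

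It is shown here that the limit is much lower. The following table gives the rates for a response with error variance $\sigma^2$, in fixed dimension and with logarithms omitted.

| | Error variance | Coefficient near zero |
|---|---|---|
| Known $f$ and $g$ | $\sigma^2n^{-1/2}$ | $\sigma n^{-1/2}$ |
| Kendall's tau, bounds from [18] | $n^{-1/2}$ | $n^{-1/2}$ |
| Normal scores, bounds implied by [17] | $\sigma^2n^{-1/2}+n^{-1}$ | $\sigma n^{-1/2}+n^{-1}$ |
| Minimax rate, Theorems 4.1 and 5.2 | $\sigma^2n^{-1/2}+n^{-5/2}$ | $\sigma n^{-1/2}+n^{-3/2}$ |

For $\Omega_{\varepsilon\varepsilon}$, the minimax relative error in operator norm is $n^{-1/2}+n^{-5/2}\|\Omega_{\varepsilon\varepsilon}\|$, in the same sense.

The exponent can be understood as follows. Observations with neighboring ranks have almost the same scoring error. When a nearly exact linear relation links three or more variables, it can be used to estimate these errors, down to the spacing $1/n$ between order statistics. What remains is a rounding variance of order $n^{-2}$. This is an average over about $n$ spacings, so it can be subtracted with relative accuracy $n^{-1/2}$.

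Several ingredients have precedents. That orderings of an additive structure determine its scales is the principle of conjoint measurement [9]. Fitting scores to minimize an additive residual underlies ACE [1] and additive principal components [5]. The rounding correction is Sheppard's [14]. The use of two independent fits to remove a quadratic bias comes from double cross-fitting [11], and Kong and Valiant [8] estimated residual variances through polynomial approximations of an inverse Gram matrix. Shen et al. [13] obtained minimax rates for the variance in additive regression, but over classes in which no rate can be faster than $n^{-1/2}$.

### 1.1. Plan of the paper

The model is specified in Section 2. A new estimator of the latent correlation matrix is constructed in Section 3, and applied to $\Omega_{\varepsilon\varepsilon}$ and $B^*$ in Section 4. Lower bounds are stated in Section 5. Section 6 contains the proofs, and Section 7 describes what is left open. Two auxiliary arguments appear in the Appendix.

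### 1.2. Notations and conventions

The Euclidean, operator and Frobenius norms are written $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The Hadamard product is $\circ$, and $[a]=\{1,\dots,a\}$. The standard normal density and distribution function are $\phi$ and $\Phi$.

The dimension $d=p+q$ is fixed, except in Corollary 4.2. Positive constants $c,C$ may change at each occurrence and depend only on $d$ and on the number $\kappa$ introduced below. The symbol $O_P$, and statements holding with probability tending to 1, are uniform over the model. In particular, the parameters may vary with $n$.

## 2. Model setup and rank-based estimation

Suppose that $Z=(f(X)^\top,g(Y)^\top)^\top$ is $\mathcal N(0,\Sigma)$ for a nonsingular correlation matrix $\Sigma$, and that $\varepsilon$ is independent of $X$. Then $B^*=\Sigma_{XX}^{-1}\Sigma_{XY}$ and $\Omega_{\varepsilon\varepsilon}=(\Sigma^{-1})_{YY}$. Write $\sigma_\ell^2$ for the variance of $\varepsilon_\ell$.

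**Assumption 2.1.** *For a given $\kappa>0$, one has $\Sigma_{XX}\succeq\kappa I$ and $\Sigma\circ\Sigma\succeq\kappa I$.*

Let $\mathcal P(\kappa)$ be the resulting class of laws, with arbitrary $f$ and $g$. No lower bound is imposed on $\Sigma_{\varepsilon\varepsilon}$.

Since $\operatorname{cov}(Z_k^2,Z_l^2)=2\Sigma_{kl}^2$, the second condition says that the squares of the latent variables are not nearly collinear. The variables themselves may be. The condition implies

$$1-\Sigma_{kl}^2\ge\kappa\quad(k\ne l).\tag{2.1}$$

For $q=1$, it excludes only a response that nearly coincides with a single covariate, up to sign. The first condition and the block inversion formula give

$$\|B^*\|\le C,\qquad c\|\Omega_{\varepsilon\varepsilon}\|\le1/\lambda_{\min}(\Sigma)\le C\|\Omega_{\varepsilon\varepsilon}\|.\tag{2.2}$$

Let $\Sigma_n$ be the sample correlation matrix of the normal scores $\Phi^{-1}\{\text{rank}/(n+1)\}$. It will be used when the errors are not very small. The following fact is known from [17], and a short proof is included in Appendix A.

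**Lemma 2.2.** *There are a random diagonal matrix $D_n$ and a random symmetric matrix $\mathcal E_n$, with $\|D_n-I\|+\|\mathcal E_n\|=O_P(n^{-1/2})$, such that*

$$D_n\Sigma_nD_n=\Sigma+\Sigma^{1/2}\mathcal E_n\Sigma^{1/2}+O_P\{\ln(n)/n\}.$$

## 3. Estimation of a nearly singular correlation matrix

Fix an integer $A\ge1$ and set

$$K=\lceil A\ln n\rceil,\qquad N=\lfloor n/(6AK)\rfloor,\qquad m=AN.$$

Thus $N$ is of order $n/\ln(n)$. Divide the data into a calibration sample of size $3NK-1$ and $2K+1$ batches of size $m$, discarding what remains.

*Step 1: Cells.* In each coordinate, the calibration order statistics of ranks $NK,(N+1)K,\dots,2NK$ delimit $N$ consecutive cells. To every other observation, attach an array $x\in\{0,1\}^{d\times N}$. If some coordinate falls outside its cells, set $x=0$. Otherwise, set $x_{kj}=1$ exactly when coordinate $k$ lies in cell $j$. Arrays are treated as vectors of length $dN$, so that $x^\top h$ adds up the scores assigned by an array $h$ to the $d$ cells of the observation.

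*Step 2: Initial scores.* Put $\zeta_j=\Phi^{-1}\{(N+j-1/2)/(3N)\}$ for $j\in[N]$, and note that $\sum_j\zeta_j=0$. Define $H_0\in\mathbb R^{dN\times d}$ by $(H_0u)_{kj}=u_k\zeta_j$. Let $P$ be the orthogonal projection onto the space of admissible corrections,

$$\mathcal V=\Big\{w:\ \sum_jw_{kj}\zeta_j=0\text{ for all }k,\quad\sum_jw_{kj}=0\text{ for }k\ge2\Big\}.$$

*Step 3: Two independent corrections.* For $t\in[K]$, take the gradient step

$$H_t=H_{t-1}-\frac{N}{dm}\,P\sum_{i\in\text{batch }t}x_ix_i^\top H_{t-1}.\tag{3.1}$$

Start again from $H_0$ with the next $K$ batches, and call the result $H_K'$.

*Step 4: Correction for rounding.* Let $\nu=(K+1)(K+2)/(3NK)^2$. With $i$ running over the last batch, set

$$\widehat Q=\frac1{2m}\sum_i\big(H_K^\top x_ix_i^\top H_K'+H_K'^\top x_ix_i^\top H_K\big),\qquad\widehat S_k=\frac{\nu}{12m}\sum_i\sum_j\frac{x_{i,kj}}{\phi^2(\zeta_j)}.$$

If $\widehat\pi$ is the proportion of that batch for which $x_i\ne0$, the estimator is

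$$\widetilde\Sigma=\{\widehat Q-\operatorname{diag}(\widehat S_1,\dots,\widehat S_d)\}/\widehat\pi.$$

Here and below, an estimator is set to zero when a required inverse does not exist. The construction uses only ranks, and takes $O(n)$ arithmetic operations after sorting.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and that $A$ is sufficiently large, depending on $d$ and $\kappa$. Put $\Lambda=\Sigma+N^{-2}I$. There are a random diagonal matrix $D$ and random symmetric matrices $\Gamma,\mathcal E$ such that*

$$D\widetilde\Sigma D=\Sigma^\flat+\Lambda^{1/2}\mathcal E\Lambda^{1/2},\qquad\Sigma^\flat=\Sigma+\Sigma\Gamma\Sigma,\tag{3.2}$$

*where $\|D-I\|+\|\mathcal E\|=O_P(N^{-1/2})$. With probability tending to 1, one also has $\|\Gamma\|\le C$ and $\Sigma^\flat\succeq c\Sigma$.*

Along an eigenvector of $\Sigma$ with eigenvalue $\lambda$, the stochastic term in (3.2) has size $N^{-1/2}(\lambda+N^{-2})$. The term $\Sigma\Gamma\Sigma$ is caused by discarding the tails. It has size $\lambda^2$, and so is harmless when $\lambda\le N^{-1/2}$. Above this level, normal scores are accurate enough.

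## 4. Estimation of the precision matrix and of the coefficient matrix

For $\tau>0$, let $\widehat\Sigma(\tau)$ equal $\widetilde\Sigma$ if $\lambda_{\min}(\widetilde\Sigma)\le\tau$, and $\Sigma_n$ otherwise. Define $\widehat\Omega_{\varepsilon\varepsilon}$ as the $YY$ block of $\widehat\Sigma(N^{-1/2})^{-1}$.

For each $\ell\in[q]$, apply the same construction to $(X,Y_\ell)$ alone. Let $\widehat\sigma_\ell^2$ be the Schur complement of the $XX$ block in $\widehat\Sigma(N^{-1/2})$. Let the $\ell$th column of $\widehat B$ be $\widehat\Sigma(N^{-1})_{XX}^{-1}\widehat\Sigma(N^{-1})_{XY}$. These estimators require no knowledge of the size of the errors.

**Theorem 4.1.** *Under the conditions of Theorem 3.1, the following statements hold.*

(a) *For any sequence $\omega_n=o(N^{5/2})$, uniformly over the laws with $\|\Omega_{\varepsilon\varepsilon}\|\le\omega_n$,*

$$\|\widehat\Omega_{\varepsilon\varepsilon}-\Omega_{\varepsilon\varepsilon}\|/\|\Omega_{\varepsilon\varepsilon}\|=O_P\big(N^{-1/2}+N^{-5/2}\|\Omega_{\varepsilon\varepsilon}\|\big).$$

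(b) *For each $\ell$, $\ \widehat\sigma_\ell^2-\sigma_\ell^2=O_P(N^{-1/2}\sigma_\ell^2+N^{-5/2})$.*

(c) *For each $k$ and $\ell$, $\ \widehat B_{k\ell}-B^*_{k\ell}=O_P\{N^{-1/2}(|B^*_{k\ell}|+\sigma_\ell)+N^{-3/2}\}$.*

Part (c) bears on support recovery, a problem raised in Section 8 of [18].

**Corollary 4.2.** *Let $p\ge2$ and $q$ be arbitrary, and fix $s$. Suppose that each column of $B^*$ has at most $s$ nonzero entries, all of modulus at least a known number $b$. Suppose also that Assumption 2.1 holds for each response together with any set of at most $2s$ covariates. Put $M=n/\{\ln(n)\ln(pq)\}$. There is a constant $C=C(s,\kappa)$ such that if $M\ge C$ and*

$$b\ge C\big(M^{-1/2}\max_\ell\sigma_\ell+M^{-3/2}\big),$$

*then the support of $B^*$ can be recovered from the ranks with probability at least $1-1/(pq)$.*

## 5. Lower bounds

Let $X_1,\dots,X_p,\epsilon,Y_2,\dots,Y_q$ be independent standard normal variables, and set

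$$Y_1=X_1+X_2+\theta X_3+\sqrt\lambda\,\epsilon,\tag{5.1}$$

with $\theta=0$ if $p=2$. Let $\mathsf R_{\lambda,\theta}$ be the law of the array of ranks of a sample of size $n$.

**Proposition 5.1.** *There is an absolute constant $C$ such that, for all $\lambda,\lambda'\ge0$, all $\theta,\theta'$ and all $\gamma\in(0,1/50]$,*

$$d_{\rm TV}(\mathsf R_{\lambda,\theta},\mathsf R_{\lambda',\theta'})\le17\gamma^2+C\gamma^{-2}n^{5/2}|\lambda-\lambda'|+C\gamma^{-1}n^{3/2}|\theta-\theta'|.$$

*The bound remains true if all variables other than $X_1$ and $X_2$ are observed exactly.*

In particular, the ranks cannot distinguish an error variance $o(n^{-5/2})$ from an exact linear relation.

**Theorem 5.2.** *Let $p\ge2$ and $\kappa\le1/4$. There is an absolute constant $c>0$ with the following property. For all $n$, $\omega\ge2$ and $\bar\sigma^2\in(0,1/2]$, and for arbitrary estimators, each event below has probability at least $1/3$ under some law in $\mathcal P(\kappa)$ satisfying the stated restriction.*

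(a) *$\|\widehat\Omega-\Omega_{\varepsilon\varepsilon}\|\ge c\,\omega\min(1,n^{-1/2}+n^{-5/2}\omega)$, with $\|\Omega_{\varepsilon\varepsilon}\|\le\omega$.*

(b) *$|\widehat\sigma^2-\sigma_1^2|\ge c\min(\bar\sigma^2,n^{-1/2}\bar\sigma^2+n^{-5/2})$, with $\sigma_1\le\bar\sigma$.*

(c) *If $p\ge3$: $|\widehat\beta-B^*_{31}|\ge c\,r_n$, with $\sigma_1\le\bar\sigma$ and $|B^*_{31}|\le r_n$, where $r_n=n^{-1/2}\bar\sigma+n^{-3/2}$.*

## 6. Mathematical arguments

### 6.1. Preliminaries

By invariance, we may work on the latent scale. Write $I_{kj}=(z_{k,j-1},z_{kj}]$ for the cells, $\bar z_{kj}$ for their midpoints, and $U_{kj}=\Phi(z_{kj})-\Phi(z_{k,j-1})$.

**Lemma 6.1.** *If $A$ is large enough, then with probability tending to 1, for all $k$ and $j$,*

$$\Big|z_{kj}-\Phi^{-1}\Big(\frac{N+j}{3N}\Big)\Big|\le N^{-1/2},\quad\frac12\le3NU_{kj}\le2,\quad\Big|\sum_{i\le j}(U_{ki}^3-\nu U_{ki})\Big|\le N^{-5/2}.\tag{6.1}$$

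*Proof.* By the Dvoretzky–Kiefer–Wolfowitz inequality, the first quantity is uniformly $O_P\{(NK)^{-1/2}\}$, and $K\to\infty$.

For fixed $k$, the spacings can be represented as $U_{kj}=V_j/V$. Here $3NKV_1,\dots,3NKV_{3N}$ are independent Gamma variables with shape $K$ and unit scale, and $V=\sum_jV_j$. The second claim follows from $\Pr(|3NV_j-1|>1/4)\le2e^{-cK}$ and a union bound.

The choice of $\nu$ gives $\mathrm E(V_j^3-\nu V_j)=0$. As $3NV_j-1$ has $L^6$ norm $O(K^{-1/2})$, the variance of $V_j^3-\nu V_j$ is $O(N^{-6}K^{-1})$. Kolmogorov's inequality bounds the partial sums uniformly by $O_P(N^{-5/2}K^{-1/2})$. Since $V=1+O_P\{(NK)^{-1/2}\}$, replacing $V_j$ by $U_{kj}$ changes them by the same order. □

Until the end of Section 6.2, we condition on a calibration sample satisfying (6.1), with $N$ large. Every cell then has length of order $1/N$, and every point of $I_{kj}$ is within $CN^{-1/2}$ of $\zeta_j$. The constants below do not depend on $A$.

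Put $I_k=\bigcup_jI_{kj}$, $\mathcal B=\prod_kI_k$ and $\pi_0=\Pr(Z\in\mathcal B)$. For functions of a new observation $Z$, define $\langle F,F'\rangle=\mathrm E\{FF'\mathbf 1(Z\in\mathcal B)\}$, with norm $\|\cdot\|_{\mathcal B}$. For an array $w$, put $\|w\|_N=|w|/\sqrt N$, and let $w_k$ be the step function equal to $w_{kj}$ on $I_{kj}$ and to zero outside $I_k$. Thus $x^\top w=\sum_kw_k(Z_k)$ on $\mathcal B$.

Let $\psi_k$ and $\psi_{kl}$ be the univariate and bivariate marginal densities of the law of $Z$ restricted to $\mathcal B$, without renormalization. For $v\in\mathbb R^d$ and $z\in I_k$, set

$$\mu_k(z)=\phi(z)\,\mathrm E\{v^\top Z\,\mathbf 1(Z\in\mathcal B)\mid Z_k=z\}.$$

These functions are extended to the endpoints by continuity.

**Lemma 6.2.** *On their domains, $c\le\psi_k\le C$ and $\psi_{kl}\le C$, and these functions have variation at most $C$ in each argument. The supremum of $|\mu_k|$ and the variation of $\mu_k$ are at most $C|\Sigma v|$. Moreover,*

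$$\big|\,\|v^\top Z\|_{\mathcal B}^2-\pi_0v^\top\Sigma v\,\big|\le C|\Sigma v|^2.\tag{6.2}$$

*Proof.* The upper bounds on the densities follow from (2.1). Marginals of log-concave functions are log-concave [12], and hence unimodal in each argument. This bounds their variation.

Let $z_*=\Phi^{-1}(2/3)$, so that each $I_k$ tends to $(-z_*,z_*)$. Given $Z_k=z\in I_k$, every other coordinate has variance at most 1 and mean of modulus at most $\sqrt{1-\kappa}\,\{z_*+o(1)\}$. These means stay at a distance $\delta>0$ from the endpoints. Hence $\psi_k(z)\ge\phi(z)\Pr(\chi_d^2\le\delta^2)\ge c$.

Gaussian integration by parts gives the following truncated moment identities, which go back to [16]:

$$\mu_k(z)=(\Sigma v)_kz\psi_k(z)+\sum_{l\ne k}\{(\Sigma v)_l-\Sigma_{kl}(\Sigma v)_k\}\{\psi_{kl}(z,z_{l0})-\psi_{kl}(z,z_{lN})\},$$

$$\|v^\top Z\|_{\mathcal B}^2=\pi_0v^\top\Sigma v+\sum_k(\Sigma v)_k\{\mu_k(z_{k0})-\mu_k(z_{kN})\}.$$

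They imply the remaining claims. □

In particular, $\pi_0\ge c$. The next lemma says that every nearly exact additive relation is nearly affine.

**Lemma 6.3.** *For all $v\in\mathbb R^d$ and $w\in\mathcal V$,*

$$\|v^\top Z+x^\top w\|_{\mathcal B}^2\ge c\,(v^\top\Sigma v+\|w\|_N^2).$$

*Proof.* Write $Z_k=a_k^\top\xi$, where $\xi\sim\mathcal N(0,I_d)$ and the unit vectors $a_k$ are the columns of $\Sigma^{1/2}$. Then $v^\top Z=\alpha^\top\xi$ with $\alpha=\Sigma^{1/2}v$.

If the claim fails, there is a sequence of instances with $N\to\infty$ and $|\alpha|^2+\|w\|_N^2=1$ along which the left side tends to zero. Pass to a subsequence on which $\alpha\to\alpha^\infty$, $a_k\to a_k^\infty$, and $w_k\to w_k^\infty$ weakly in $L^2[-1,1]$. Testing against smooth functions with compact support gives

$$\alpha^{\infty\top}\xi+\sum_kw_k^\infty(a_k^{\infty\top}\xi)=0\tag{6.3}$$

almost everywhere on the open set $O=\{\xi:\max_k|a_k^{\infty\top}\xi|<z_*\}$.

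We first show that each $w_k^\infty$ is affine, by a standard device for ridge functions; see, e.g., [4]. By (2.1), for each $l\ne k$ there is a direction orthogonal to $a_l^\infty$ but not to $a_k^\infty$. Differentiate (6.3), in the sense of distributions, along these $d-1$ directions and twice along $a_k^\infty$. Only the $k$th term survives. Since $a_k^{\infty\top}O=(-z_*,z_*)$, the function $w_k^\infty$ is a polynomial on that interval.

For $r\ge2$, the terms of degree $r$ in (6.3) give a linear relation among the tensors $(a_k^\infty)^{\otimes r}$. Their Gram matrix is the $r$th Hadamard power of the limit of $\Sigma$. By Assumption 2.1 and Schur's product theorem, it is at least $\kappa I$. All coefficients of degree $r\ge2$ therefore vanish.

We next show that the convergence is strong. Extend $w_k^\infty$ affinely to $\mathbb R$, so that (6.3) holds everywhere, and put $\delta_k=(w_k-w_k^\infty)\mathbf 1_{I_k}$. The coefficients of the affine function $\alpha^\top\xi+\sum_kw_k^\infty(a_k^\top\xi)$ tend to zero. Consequently,

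$$\Big\|\sum_k\delta_k(Z_k)\Big\|_{\mathcal B}^2=\sum_k\int\delta_k^2\psi_k+\sum_{k\ne l}\iint\delta_k(z)\delta_l(y)\psi_{kl}(z,y)\,dz\,dy\longrightarrow0.$$

The functions $\psi_{kl}(z,\cdot)$ are uniformly bounded and have uniformly bounded variation, so they lie in a fixed compact subset of $L^2[-1,1]$. As $\delta_l\to0$ weakly, the double integrals tend to zero. Since $\psi_k\ge c$, it follows that $\delta_k\to0$ in $L^2$.

Thus $N^{-1}\sum_j\{w_{kj}-w_k^\infty(\zeta_j)\}^2\to0$. The constraints defining $\mathcal V$ now force $w_k^\infty=0$ for $k\ge2$, and force $w_1^\infty$ to be constant. By (6.3), this constant and $\alpha^\infty$ vanish. This contradicts $|\alpha|^2+\|w\|_N^2=1$. □

### 6.2. Proof of Theorem 3.1

For $u\in\mathbb R^d$, let $h_u^*$ minimize $\|x^\top h\|_{\mathcal B}$ over $h\in H_0u+\mathcal V$. By Lemma 6.3, it is unique and linear in $u$. Define a symmetric matrix $Q$ by $u^\top Qu=\|x^\top h_u^*\|_{\mathcal B}^2$.

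Let $\Pi$ be the orthogonal projection onto $\{x^\top w:w\in\mathcal V\}$ for the inner product $\langle\cdot,\cdot\rangle$. Define the symmetric matrix $\Sigma^\flat$ and the diagonal matrix $D$ by

$$\pi_0v^\top\Sigma^\flat v=\|(I-\Pi)v^\top Z\|_{\mathcal B}^2,\qquad D_{kk}=\sum_j\bar z_{kj}\zeta_j\Big/\sum_j\zeta_j^2.$$

By (6.1), $\|D-I\|\le CN^{-1/2}$. Let $e_k=Z_k-\bar z_{kj}$ when $Z_k\in I_{kj}$, and put $S_k=\|e_k\|_{\mathcal B}^2$. Finally, write $s(v)=(v^\top\Lambda v)^{1/2}$, so that $|\Sigma v|\le Cs(v)$ and $|v|\le Ns(v)$.

**Proposition 6.4.** *One has $\Sigma^\flat\succeq c\Sigma$ and $\Sigma^\flat=\Sigma+\Sigma\Gamma\Sigma$ with $\|\Gamma\|\le C$. For every $v$, the residual $r_v=x^\top h_{Dv}^*$ satisfies*

$$\Big|\,\|r_v\|_{\mathcal B}^2-\pi_0v^\top\Sigma^\flat v-\sum_kS_kv_k^2\,\Big|\le CN^{-1/2}s(v)^2,\qquad\mathrm E\,r_v^4\le Cs(v)^4.\tag{6.4}$$

*Proof.* Each row of the array $v_k(\bar z_{kj}-D_{kk}\zeta_j)$ is orthogonal to $\zeta$. Subtract their means from rows $2,\dots,d$ and add these means to row 1. This produces an element of $\mathcal V$ and leaves the inner product with $x$ unchanged. Hence, on $\mathcal B$,

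$$r_v=(I-\Pi)(v^\top Z-v^\top e).\tag{6.5}$$

For $w\in\mathcal V$, Lemma 6.2 gives $|\langle v^\top Z,x^\top w\rangle|=|\sum_k\int w_k\mu_k|\le C|\Sigma v|\,\|w\|_N$. By Lemma 6.3, $\|\Pi v^\top Z\|_{\mathcal B}\le C|\Sigma v|$. Together with (6.2), this yields $|v^\top(\Sigma^\flat-\Sigma)v|\le C|\Sigma v|^2$, which is the bound on $\Gamma$. Lemma 6.3 also gives $\Sigma^\flat\succeq c\Sigma$.

The rounding error integrates to zero on each cell. Thus, for any function $F$,

$$\Big|\int_{I_{kj}}(z-\bar z_{kj})F(z)\,dz\Big|\le CN^{-2}\operatorname{osc}(F;I_{kj}),$$

and these oscillations add up to at most the variation of $F$. Taking $F$ to be $\mu_k$, $\psi_{kl}(\cdot,y)$ or $\psi_k$ shows that, for $l\ne k$,

$$|\langle e_k,v^\top Z\rangle|\le CN^{-2}|\Sigma v|,\qquad|\langle e_k,e_l\rangle|\le CN^{-3},\qquad|\langle e_k,w_l(Z_l)\rangle|\le CN^{-2}\|w\|_N,$$

$$|\langle e_k,w_k(Z_k)\rangle|\le CN^{-2}\max_j|w_{kj}|\le CN^{-3/2}\|w\|_N.$$

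In particular, $\|\Pi v^\top e\|_{\mathcal B}\le CN^{-3/2}|v|$. Upon expanding the square of (6.5), the first quantity in (6.4) is seen to be at most

$$C(N^{-3/2}|\Sigma v||v|+N^{-3}|v|^2)\le CN^{-1/2}s(v)^2.$$

For the fourth moment, write $r_v=v^\top Z-v^\top e-x^\top w$ on $\mathcal B$, with $w\in\mathcal V$. The preceding bounds give $\|r_v\|_{\mathcal B}+\|w\|_N\le Cs(v)$. By the normal equations, the array $N\mathrm E(xr_v)$ is orthogonal to $\mathcal V$, so each of its rows is an affine function of $\zeta_j$. By the Cauchy–Schwarz inequality, its $\|\cdot\|_N$ norm is at most $C\|r_v\|_{\mathcal B}$. All its entries are therefore bounded by $Cs(v)$. Now

$$w_{kj}\,N\mathrm E(x_{kj})=N\mathrm E\Big[x_{kj}\Big\{v^\top Z-v^\top e-\sum_{l\ne k}w_l(Z_l)-r_v\Big\}\Big].$$

By Lemma 6.2, the right side has modulus at most $Cs(v)$, and $N\mathrm E(x_{kj})\ge c$. Hence $\max|w_{kj}|\le Cs(v)$ and $|r_v|\le|v^\top Z|+Cs(v)$. The claim follows because $v^\top Z$ is Gaussian with variance at most $s(v)^2$. □

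The fitted scores have a mean squared error as large as the quantity being estimated. The next proposition shows that the product of two independent fits gains a factor $N^{-1/2}$.

**Proposition 6.5.** *If $A$ is large enough, then for all $v,v'\in\mathbb R^d$,*

$$\mathrm E\{v^\top D(\widehat Q-Q)Dv'\}^2\le CN^{-1}s(v)^2s(v')^2.$$

*Proof.* Let $G=N\mathrm E(xx^\top)$, and let $\widehat G_t$ be its empirical version in batch $t$. Since $xx^\top\preceq d\operatorname{diag}(x)$, we have $G\preceq dI$ by (6.1). By Lemma 6.3, the matrix $T=P-PGP/d$ satisfies $\|T\|\le1-c_0$ for some constant $c_0>0$.

Put $h_t=H_tDv$, $\delta_t=h_t-h^*_{Dv}\in\mathcal V$ and $M_t=\mathrm E(\delta_t\delta_t^\top)$. As $PGh_{Dv}^*=0$, the recursion (3.1) reads

$$\delta_t=T\delta_{t-1}-d^{-1}P(\widehat G_t-G)h_{t-1}.$$

The last term is centered given the earlier batches. Let $\rho_t(x)=\mathrm E(x^\top h_t)^2$, where the expectation is over the batches and $x$ is held fixed. Then

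$$M_t\preceq TM_{t-1}T+\frac{N^2}{m}P\operatorname{diag}[\mathrm E\{x\rho_{t-1}(x)\}]P.\tag{6.6}$$

Write $y_t=N^{-1/2}\|M_t\|_F$ and $\|\rho_t\|_2^2=\mathrm E\rho_t(x)^2$. Since $\mathrm E(x_{kj})\le1/N$, the Cauchy–Schwarz inequality gives $|\mathrm E\{x\rho_t(x)\}|\le CN^{-1/2}\|\rho_t\|_2$. Furthermore,

$$\rho_t(x)\le2r_v^2+2d\sum_{k,j}x_{kj}(M_t)_{kj,kj},$$

so that, by (6.4),

$$\|\rho_t\|_2\le C\{s(v)^2+y_t\}.\tag{6.7}$$

The Frobenius norm is monotone on positive semidefinite matrices. As $m=AN$, (6.6) and (6.7) imply

$$y_t\le(1-c_0)y_{t-1}+(C/A)\{s(v)^2+y_{t-1}\}.$$

Lemma 6.3 gives $\|\delta_0\|_N\le C|v|$, and so $y_0\le CN^{1/2}|v|^2\le CN^{5/2}s(v)^2$. Choose $A$ so that $C/A\le c_0/2$ and $(1-c_0/2)^K\le n^{-3}$. Then

$$y_K+\|\rho_K\|_2\le Cs(v)^2.\tag{6.8}$$

Use primes for the corresponding quantities in the second run, started from $H_0Dv'$. Consider the average of $(x_i^\top h_K)(x_i^\top h_K')$ over the last batch. By the normal equations, its mean given both runs is

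$$v^\top DQDv'+N^{-1}\delta_K^\top G\delta_K'.$$

The runs are independent, so the last term has second moment

$$N^{-2}\operatorname{tr}(GM_KGM_K')\le d^2N^{-1}y_Ky_K'.$$

The expected conditional variance of the average is at most $m^{-1}\mathrm E\{\rho_K(x)\rho_K'(x)\}$. By (6.8), both quantities are at most $CN^{-1}s(v)^2s(v')^2$. Symmetrizing completes the proof. □

It remains to verify the correction for rounding. Fix $k$ and put $\omega_j=\psi_k(\bar z_{kj})/\phi^3(\bar z_{kj})$. This sequence is bounded and has bounded variation. The length of $I_{kj}$ is $\{1+O(1/N)\}U_{kj}/\phi(\bar z_{kj})$, and $\nu\le CN^{-2}$. Hence

$$S_k=\frac1{12}\sum_jU_{kj}^3\omega_j+O(N^{-3}),\qquad\mathrm E\widehat S_k=\frac\nu{12}\sum_jU_{kj}\omega_j+O(N^{-5/2}).$$

Summation by parts and the last bound in (6.1) show that these differ by $O(N^{-5/2})$. Since $\widehat S_k$ is an average of $m$ independent terms bounded by $CN^{-2}$, we obtain

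$$D_{kk}^2\widehat S_k-S_k=O_P(N^{-5/2}).\tag{6.9}$$

Apply Proposition 6.5 with $v,v'$ ranging over the columns of $\Lambda^{-1/2}$. Together with (6.4) and (6.9), it gives

$$\big\|\Lambda^{-1/2}(\widehat\pi D\widetilde\Sigma D-\pi_0\Sigma^\flat)\Lambda^{-1/2}\big\|=O_P(N^{-1/2}).$$

Finally, $\widehat\pi/\pi_0=1+O_P(N^{-1/2})$ and $\Sigma^\flat\preceq C\Lambda$. This proves (3.2). □

### 6.3. Proofs for Section 4

*Proof of Theorem 4.1.* Let $\lambda_0=\lambda_{\min}(\Sigma)$. By (3.2), with probability tending to 1,

$$c\lambda_0-CN^{-2}\le\lambda_{\min}(\widetilde\Sigma)\le C\lambda_0+CN^{-2}.$$

For $\tau\in\{N^{-1/2},N^{-1}\}$, the rule therefore selects $\widetilde\Sigma$ only if $\lambda_0\le C\tau$, and $\Sigma_n$ only if $\lambda_0\ge c\tau$.

(a) Put $\omega=\|\Omega_{\varepsilon\varepsilon}\|$, which is of order $1/\lambda_0$ by (2.2). If $\Sigma_n$ is selected, the remainder in Lemma 2.2 is $O_P(N^{-1/2}\lambda_0)$. It can be absorbed into $\mathcal E_n$, and so $\|\Sigma_n^{-1}-\Sigma^{-1}\|=O_P(N^{-1/2}\omega)$.

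Suppose that $\widetilde\Sigma$ is selected. Since $\Lambda\preceq C(1+\omega N^{-2})\Sigma^\flat$, (3.2) can be written as

$$D\widetilde\Sigma D=(\Sigma^\flat)^{1/2}(I+\mathcal E')(\Sigma^\flat)^{1/2},\qquad\|\mathcal E'\|=O_P(\eta),\quad\eta=N^{-1/2}+\omega N^{-5/2}\to0.$$

Hence $\|\widetilde\Sigma^{-1}-(\Sigma^\flat)^{-1}\|=O_P(\eta\omega)$. By the resolvent identity,

$$(\Sigma^\flat)^{-1}-\Sigma^{-1}=-\Gamma+\Gamma\Sigma(\Sigma^\flat)^{-1}\Sigma\Gamma.$$

The right side is bounded because $\Sigma^\flat\succeq c\Sigma$. As $\omega\ge cN^{1/2}$ in the present case, it is $O(\eta\omega)$. Taking $YY$ blocks proves (a).

(b) and (c). We may take $q=1$. Write $\beta=B^*$, $\sigma=\sigma_1$ and $a=(-\beta^\top,1)^\top$. Then $\lambda_0$ is of order $\sigma^2$, and

$$|a|\le C,\qquad a^\top\Sigma a=\sigma^2,\qquad\Sigma a=(0,\dots,0,\sigma^2)^\top.$$

For a symmetric matrix $W$, the regression vector and the Schur complement are respectively

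$$\beta+W_{XX}^{-1}(Wa)_X\qquad\text{and}\qquad a^\top Wa-(Wa)_X^\top W_{XX}^{-1}(Wa)_X.\tag{6.10}$$

For $W=D\widetilde\Sigma D$, Theorem 3.1 gives $\|W_{XX}^{-1}\|=O_P(1)$ and

$$|(Wa)_X|=O_P\{\sigma^2+N^{-1/2}(\sigma+N^{-1})\},\qquad a^\top Wa-\sigma^2=O_P\{\sigma^4+N^{-1/2}(\sigma^2+N^{-2})\}.$$

For $W=D_n\Sigma_nD_n$, Lemma 2.2 gives $\|W_{XX}^{-1}\|=O_P(1)$ and

$$|(Wa)_X|=O_P(N^{-1/2}\sigma+N^{-1}),\qquad a^\top Wa-\sigma^2=O_P(N^{-1/2}\sigma^2+N^{-1}).$$

In (b), the selection rule ensures that $\sigma^4$ in the first case, and $N^{-1}$ in the second, are at most $CN^{-1/2}\sigma^2$. In (c), it ensures that $\sigma^2$ in the first case, and $N^{-1}$ in the second, are at most $CN^{-1/2}\sigma$. Removing the diagonal scaling multiplies each entry in (6.10) by $1+O_P(N^{-1/2})$. Both claims follow. □

*Proof of Corollary 4.2.* Split the sample into $L=\lceil C_1\ln(pq)\rceil$ groups of equal size. For each response and each set of at most $2s$ covariates, apply Theorem 4.1(c) in every group and take coordinatewise medians.

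If the set contains the support of the column, then for $C$ large enough each group estimate is within $|B^*_{k\ell}|/4+b/8$ of $B^*_{k\ell}$ with probability at least $3/4$. For $C_1=C_1(s)$ large enough, Hoeffding's inequality and a union bound show that all these medians satisfy the same bound with probability at least $1-1/(pq)$.

Call a set $J$ of size at most $s$ acceptable if, for every $J'$ of size at most $s$, the fit on $J\cup J'$ has coefficients of modulus below $b/2$ on $J'\setminus J$. On the above event, every $J$ containing the support is acceptable. No other $J$ is, as is seen by taking $J'$ to be the support. The smallest acceptable set is therefore the support. □

### 6.4. Proofs for Section 5

*Proof of Proposition 5.1.* We reveal enough information to determine the ranks of $X_1$ and $X_2$, while leaving small groups of their values free to move together. These hidden movements will mask the error.

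*Step 1: Additional information.* Let $h=\gamma/n$, and let $\chi$ be the density on $(-1,1)$ proportional to $\exp\{-1/(1-t^2)\}$. For $i\in[n]$ and $k\in\{1,2\}$, put $W_{ik}=X_{ik}+h\xi_{ik}$, where the $\xi_{ik}$ are independent draws from $\chi$.

Join $i$ and $i'$ by a link of color $k$ if $|W_{ik}-W_{i'k}|\le2h$. Call the connected classes for color $k$ the $k$-clusters. For a $k$-cluster $a$, let $\eta_a$ be the average of $X_{ik}$ over $i\in a$. Let $\mathcal F$ be generated by $W$, the deviations $X_{ik}-\eta_a$ within all clusters, and all observed variables other than $X_1,X_2,Y_1$.

The ranks of $X_1$ and $X_2$ are $\mathcal F$-measurable. Indeed, the deviations give the order within a cluster, and $W$ gives the order between clusters. The law of this information does not depend on $(\lambda,\theta)$. It thus suffices to bound the expected total variation distance between the conditional laws of the sample of $Y_1$ given $\mathcal F$.

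Given $\mathcal F$, the $\eta_a$ are independent. If $d_i$ are the revealed deviations in the $k$-cluster $a$, then $\eta_a$ has density proportional to

$$\prod_{i\in a}\phi(t+d_i)\,\chi\{(W_{ik}-t-d_i)/h\}.\tag{6.11}$$

Their joint density $F$ is smooth and has compact support.

*Step 2: A random forest.* Form a bipartite multigraph whose vertices are the clusters. Observation $i$ is an edge joining its 1-cluster to its 2-cluster. Let $m_i$ be the number of edges in the component containing this edge.

Each $W_{ik}$ has density at most $1/2$. Removing leaves one at a time shows that any specified forest of $j$ colored links on $[n]$ is present with probability at most $(2h)^j$. By Cayley's formula,

$$\Pr(m_i\ge j+1)\le\binom nj(j+1)^{j-1}(4h)^j\le e(4e\gamma)^j.$$

In particular, $\mathrm E\,m_i^{10}\le C$.

If $r$ specified disjoint pairs of observations lie in $r$ distinct $k$-clusters, they are joined by vertex-disjoint paths of color $k$. This has probability at most $\{\sum_{j\ge1}n^{j-1}(2h)^j\}^r\le(4h)^r$. A cycle of length $2r$ in the multigraph requires such an event for each color, and the two colors are independent. The probability that there is a cycle is therefore at most

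$$\sum_{r\ge1}n^{2r}(4h)^{2r}\le17\gamma^2.$$

From now on, suppose that the multigraph is a forest.

*Step 3: Absorbing the error.* Let $L$ be the edge-by-vertex incidence matrix, with two entries equal to 1 in each row. Delete edge $i$ and consider the tree that then contains its 1-cluster. Give the value $1$ to the 1-clusters of this tree, $-1$ to its 2-clusters, and $0$ to all other vertices. These vectors are the columns of a matrix $R$ satisfying $LR=I_n$.

Write $X_{\cdot3}$ and $\epsilon$ for the corresponding sample vectors. Up to an $\mathcal F$-measurable vector that is free of the parameters, the sample of $Y_1$ equals

$$L(\eta+\theta RX_{\cdot3}+\sqrt\lambda\,R\epsilon).$$

The vector in parentheses has the density $F$, translated and convolved with $\mathcal N(0,\lambda RR^\top)$. Differentiate this density in $\lambda$ and $\theta$, using the heat equation and the fact that convolution contracts $L^1$. The conditional total variation distance is then at most

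$$|\lambda-\lambda'|\,\mathrm E(|\Xi|\mid\mathcal F)+|\theta-\theta'|\,\mathrm E(|\Theta|\mid\mathcal F),\tag{6.12}$$

where

$$\Xi=\sum_{a,a'}(RR^\top)_{aa'}\frac{\partial_a\partial_{a'}F}{F}(\eta),\qquad\Theta=\sum_a(RX_{\cdot3})_a\frac{\partial_aF}{F}(\eta).$$

*Step 4: Second moments.* The matrix $RR^\top$ is block diagonal over the components $\mathcal C$ of the forest. Accordingly, $\Xi=\sum_{\mathcal C}\Xi_{\mathcal C}$ and $\Theta=\sum_{\mathcal C}\Theta_{\mathcal C}$. Given $\mathcal F$, the terms of each sum are independent, and they are centered because derivatives of a smooth density with compact support integrate to zero. Put

$$J_i=1+|X_{i3}|+\sum_{k=1}^2\{|X_{ik}|+|(\ln\chi)'(\xi_{ik})|+|(\ln\chi)''(\xi_{ik})|\},$$

omitting $X_{i3}$ if $p=2$. This variable has finite moments of all orders.

In a component with $m_{\mathcal C}$ edges, the entries of $RR^\top$ have modulus at most $m_{\mathcal C}$, and those of $RX_{\cdot3}$ at most $\sum_{i\in\mathcal C}J_i$. Logarithmic differentiation of (6.11) gives

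$$|\Xi_{\mathcal C}|\le3h^{-2}m_{\mathcal C}\Big(\sum_{i\in\mathcal C}J_i\Big)^2,\qquad|\Theta_{\mathcal C}|\le h^{-1}\Big(\sum_{i\in\mathcal C}J_i\Big)^2.$$

With expectations restricted to the event that there is no cycle, it follows that

$$\mathrm E\,\Xi^2\le9h^{-4}\sum_i\mathrm E(m_i^5J_i^4)\le Cnh^{-4},\qquad\mathrm E\,\Theta^2\le h^{-2}\sum_i\mathrm E(m_i^3J_i^4)\le Cnh^{-2}.$$

Take expectations in (6.12), substitute $h=\gamma/n$, and add the probability of a cycle. □

*Proof of Theorem 5.2.* Standardize $Y_1$ in (5.1), with $\lambda>0$ and $|\theta|\le1$. Its coefficients $\beta_k$ satisfy $\sum_k\beta_k^4\le1/2$. The smallest eigenvalue of $\Sigma\circ\Sigma$ is $1-(\sum_k\beta_k^4)^{1/2}>1/4$, so Assumption 2.1 holds. Moreover,

$$\sigma_1^2=\frac{\lambda}{2+\theta^2+\lambda},\qquad\|\Omega_{\varepsilon\varepsilon}\|=\sigma_1^{-2},\qquad B_{31}^*=\frac{\theta}{\sqrt{2+\theta^2+\lambda}}.$$

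For (a), take $\lambda=2/(\omega-1)$, and for (b), take $\lambda=\bar\sigma^2$. In both cases, compare $(\lambda,0)$ with $((1+t)\lambda,0)$, where

$$t=c_1\min\{1,\max(n^{-1/2},n^{-5/2}/\lambda)\}.$$

For (c), take $\lambda=\bar\sigma^2$ and compare $\theta=0$ with $\theta=c_1\max(n^{-1/2}\bar\sigma,n^{-3/2})$.

When the first term of the maximum is the larger, the Kullback–Leibler divergence between the full samples from (5.1) is at most $c_1^2$, and Pinsker's inequality applies. Otherwise, use Proposition 5.1 with $\gamma=1/50$. For a small absolute constant $c_1$, the two laws of the ranks are within $1/4$ in total variation in every case.

By Lemma B.1, any test between the two correlation matrices then has an error probability of at least $1/3$ for some choice of margins. The two values of the target differ by a constant multiple of the stated rate. Applying this to the test that selects the value nearer to the estimate proves the theorem. □

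## 7. Discussion

In a Gaussian copula regression model, the error precision matrix can be estimated consistently in relative terms when its norm is $o\{(n/\ln n)^{5/2}\}$. It cannot be when the norm is allowed to reach order $n^{5/2}$. The barrier near $1/n$ for the error variance thus comes from scoring each margin separately. The joint ranks contain considerably more information.

Three matters are not settled here.

First, the upper and lower bounds differ by the replacement of $n$ with $n/\ln(n)$. The logarithm is used both to make all cells comparable and to run (3.1) to convergence.

Second, Theorem 5.2 applies a fortiori to the elliptical model of [18], but the upper bounds are proved only for Gaussian copulas. With another generator, the conditional error variance depends on the covariates. The restriction to $\mathcal B$ then introduces a factor that would have to be estimated.

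Third, Lemma 6.3 is proved by compactness, so the required size of $A$ is not explicit. The estimator establishes a rate, and no claim is made about its performance in moderate samples or about how the constants depend on the dimension.

## Appendix A: Proof of Lemma 2.2

The argument is that of [17], in fixed dimension. By [3], the sum of squared differences between the order statistics of $n$ independent standard normal variables and the numbers $\Phi^{-1}\{i/(n+1)\}$ is $O_P(\ln\ln n)$. Only the weaker bound $O_P(\ln n)$ is needed.

Let $Z_{\cdot k}$ be the $k$th latent column and put $u_k=Z_{\cdot k}/|Z_{\cdot k}|$. Write the normalized column of scores as $u_k+\delta_k$. Then $|\delta_k|^2=O_P\{\ln(n)/n\}$, and $\delta_k^\top u_k=-|\delta_k|^2/2$ because both vectors have unit length.

The Gaussian vector $Z_{\cdot l}-\Sigma_{kl}Z_{\cdot k}$ is independent of $Z_{\cdot k}$, so its inner product with $\delta_k$ is $O_P(|\delta_k|)$. Hence $\delta_k^\top u_l=O_P\{\ln(n)/n\}$, and $(\Sigma_n)_{kl}=u_k^\top u_l+O_P\{\ln(n)/n\}$.

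Take $D_n=\operatorname{diag}(|Z_{\cdot k}|/\sqrt n)$. Up to this remainder, $D_n\Sigma_nD_n$ is the uncentered latent sample covariance matrix. The latter equals $\Sigma^{1/2}(I+\mathcal E_n)\Sigma^{1/2}$ with $\|\mathcal E_n\|=O_P(n^{-1/2})$. □

## Appendix B: Reduction to rank tests

The use of Ramsey's theorem to force order invariance follows [10].

**Lemma B.1.** *Fix $n$, two nonsingular correlation matrices, a test $\varphi:\mathbb R^{n\times d}\to[0,1]$ and $\delta>0$. There are continuous strictly increasing marginal transformations and a rank test $\varphi^*$ such that $|\mathrm E\varphi-\mathrm E\varphi^*|\le\delta$ under both correlation matrices.*

*Proof.* For an integer $M$, put $J_{ik}=\lceil M\Phi(Z_{ik})\rceil$ and $V_{ik}=J_{ik}-M\Phi(Z_{ik})$. As $M\to\infty$, the probability of a tie within a column of $J$ tends to zero. Since the latent sample has a density, the law of $(J,V)$ also approaches, in total variation, that of $J$ paired with an independent array $V'$ of independent uniform variables on $(0,1)$. Choose $M$ so that both errors are below $\delta/4$ under both matrices.

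For an integer array $y$, let $\bar\varphi(y)=\mathrm E\varphi(y-V')$. Given a set of $nd$ positive integers, divide it in increasing order into $d$ groups of size $n$. Place group $k$ in column $k$ in every possible order, and list the resulting $(n!)^d$ values of $\bar\varphi$, rounded down to multiples of $\delta/4$. This list colors the sets of size $nd$ with finitely many colors. By Ramsey's theorem, there are integers $y_1<\dots<y_{dM}$ all of whose subsets of size $nd$ have the same color. That color defines a rank test $\varphi^*$.

Let the observed value of $Z_{ik}$ be $y_{(k-1)M+J_{ik}}-V_{ik}$. This is a strictly increasing function of $Z_{ik}$, and the preceding choices give $|\mathrm E\varphi-\mathrm E\varphi^*|\le3\delta/4$. Each of these functions can be made an increasing homeomorphism of $\mathbb R$ by modifying it near its jumps and in the tails, on a set of normal probability at most $\delta/(4nd)$. □
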